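# The Communication Complexity of Decentralized Nonconvex-Strongly-Concave Minimax Optimization with Private Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex-strongly-concave minimax optimization over a network in which each agent imposes its own convex constraint on the maximization variable. When the constraint is common to all agents, $\tilde O(\epsilon^{-2})$ communication rounds suffice to find an $\epsilon$-stationary point. We prove that private constraints raise the optimal number of rounds to $\Theta(D\sqrt\kappa\,\epsilon^{-3})$ on every network, up to a factor $\sqrt{\log m}$. Here $D$ is the diameter, $\kappa$ the condition number and $m$ the number of agents. The lower bound uses no oracle or linear-span model. It holds for arbitrary randomized protocols, even if the objective is public and messages are exponentially long in the dimension. Our matching algorithm also keeps the best known stochastic gradient complexity of the unconstrained problem, in the online case and for large finite sums. For nonconvex-concave problems, the optimal dependence on the accuracy is $\epsilon^{-4}$.

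## 1 Introduction

We are interested in a network of $m\ge2$ agents that jointly solve

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y} f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\qquad \mathcal Y\triangleq\bigcap_{i=1}^m\mathcal Y_i. \tag{1}
$$

The function $f$ is $L$-smooth, $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. Agent $i$ alone knows the closed convex set $\mathcal Y_i\subseteq\mathbb R^{d_y}$ and the function $f_i(x,y)=\mathbb E[F_i(x,y;\xi_i)]$. In the *online* case the law of $\xi_i$ is arbitrary. In the *offline* case it is uniform on $n$ values, and we write $N=mn$. The task is to find an $\epsilon$-stationary point of $P(x)\triangleq\max_{y\in\mathcal Y}f(x,y)$.

The existing theory treats a common constraint, $\mathcal Y_i=\mathcal Y$. With $\kappa=L/\mu$, the method DM-HSGD (Xian et al., 2021) uses $O(\kappa^3\epsilon^{-3})$ stochastic first-order oracle (SFO) calls and as many rounds. Chen, Ye and Luo (2024) observed that local projections create a consensus error which that analysis misses. Their method DREAM controls this error. It needs $\tilde O(\kappa^2\epsilon^{-2})$ rounds, with $O(\kappa^3\epsilon^{-3})$ SFO calls online and $O(N+\sqrt N\kappa^2\epsilon^{-2})$ offline. Thus a common constraint does not affect the dependence on $\epsilon$.

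On a single machine, the dependence on $\kappa$ has since been settled. The deterministic rate is $\sqrt\kappa\,\epsilon^{-2}$ (Lin et al., 2020b; H. Li et al., 2021; S. Zhang et al., 2021). The offline rate is $N+\sqrt N\kappa\epsilon^{-2}$ for $N\ge\kappa^2$ (Zhou, 2026). The online rate is $\kappa^{3/2}\epsilon^{-3}$ (H. Zhang et al., 2026; S. Zhang et al., 2026).

In robust learning, however, the set of admissible perturbations or distributions may be cut out by the agents' own data. Agent-specific constraints are a classical model in distributed optimization (Nedić et al., 2010). For convex problems, Lan et al. (2020) give communication-efficient methods, and Yarmoshik et al. (2026) obtain tight bounds for affine constraints. Alghunaim et al. (2021) show that agent-specific nonsmooth terms rule out linear convergence of proximal gradient methods. These results do not determine the complexity of (1). The function $P$ is $(\kappa+1)L$-smooth however $\mathcal Y$ is described, and the maximizer moves slowly with $x$. One might therefore hope to track the maximizer, as DREAM does, and keep $\epsilon^{-2}$ rounds.

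We show that this is impossible and determine the price of private constraints. It depends on the regularity constant $\rho$ of the intersection and on a bound $G$ for $\nabla_yf$ at the maximizer (Assumption 2.4). Let $\Delta$ be the initial gap.

- **Lower bound.** On every graph of diameter $D$, any protocol needs $\Omega(D\rho G\sqrt\kappa L\Delta\epsilon^{-3})$ rounds (Theorem 4.1). All agents hold the same known objective, so no communication would be needed if the constraint were common.
- **No restriction on the algorithm.** The usual decentralized lower bounds (Scaman et al., 2017; Lu and De Sa, 2021) restrict how iterates are formed. We only bound the message length by some $B$, and the dimension of the hard instance grows like $\log B$.
- **Matching algorithm.** One method attains the lower bound up to $O(\sqrt{\log m})$, with no logarithm of $\kappa$ or $1/\epsilon$ (Theorem 3.1). The leading terms of its SFO complexity equal the single-machine rates above.
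- **Nonconvex-concave problems.** The optimal number of rounds is of order $\epsilon^{-4}$ (Theorem 4.2). With access to the projection onto $\mathcal Y$, the first-order complexity is of order $\epsilon^{-3}$ (Pan et al., 2026; Wu et al., 2026).

**Table 1.** Leading terms as $\epsilon\to0$, omitting $L$, $\Delta$ and the noise level. The spectral gap of the mixing matrix is $\delta$.

| Constraint | Result | #SFO, offline | #SFO, online | #Rounds |
|---|---|---|---|---|
| common | DREAM | $O(\sqrt N\kappa^2\epsilon^{-2})$ | $O(\kappa^3\epsilon^{-3})$ | $\tilde O(\delta^{-1/2}\kappa^2\epsilon^{-2})$ |
| common | S. Zhang et al. (2021), run on a spanning tree | $\tilde O(N\sqrt\kappa\,\epsilon^{-2})$ | – | $\tilde O(D\sqrt\kappa\,\epsilon^{-2})$ |
| private | Theorem 3.1 | $O((\sqrt N\kappa+\kappa^2)\epsilon^{-2})$ | $O(\kappa^{3/2}\epsilon^{-3})$ | $O(D\rho G\sqrt{\kappa\log m}\,\epsilon^{-3})$ |
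| private | Theorem 4.1 | – | – | $\Omega(D\rho G\sqrt\kappa\,\epsilon^{-3})$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $z=(x,y)$, $d=d_x+d_y$ and $a_+=\max\{a,0\}$. The projection onto $\mathcal Y_i$ is $\Pi_i$.

## 2 Assumptions and Preliminaries

The first three assumptions follow Chen, Ye and Luo (2024), except that only the average $f$ has to be strongly concave.

**Assumption 2.1.** The agents share a point $z_0=(x_0,y_0)$ with $y_0\in\mathcal Y$ and $\big(P(x_0)-P^*\big)+\big(P(x_0)-f(z_0)\big)\le\Delta$, where $P^*=\inf P$.

**Assumption 2.2.** For all $i,z,z'$ we have $\mathbb E\nabla F_i(z;\xi_i)=\nabla f_i(z)$ and $\mathbb E\|\nabla F_i(z;\xi_i)-\nabla F_i(z';\xi_i)\|^2\le L^2\|z-z'\|^2$. In the online case, also $\mathbb E\|\nabla F_i(z;\xi_i)-\nabla f_i(z)\|^2\le\sigma^2$.

**Assumption 2.3.** For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$.

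Let $y^*(x)$ maximize $f(x,\cdot)$ over $\mathcal Y$.

**Proposition 2.1** (Lin et al., 2020a, Lemma 4.3). The function $P$ is $(\kappa+1)L$-smooth, and $\nabla P(x)=\nabla_xf(x,y^*(x))$.

**Definition 2.1.** A point $x$ is $\epsilon$-stationary if $\|\nabla P(x)\|\le\epsilon$.

**Assumption 2.4.** There are $\rho\ge1$ and $G>0$ such that, for all $x$ and $y$,
$$
\operatorname{dist}(y,\mathcal Y)\le\rho\max_i\operatorname{dist}(y,\mathcal Y_i),\qquad \|\nabla_yf(x,y^*(x))\|\le G.
$$

The first inequality is linear regularity (Bauschke and Borwein, 1996). It holds for bounded sets with a common interior point (Lemma A.1). Neither condition can be dropped, since our lower bound is linear in both $\rho$ and $G$.

The agents are the vertices of a known connected undirected graph of diameter $D$. In each round, every agent computes locally and sends one message to each neighbor. A sum of local vectors can be delivered to all agents in $2D$ rounds along a breadth-first tree. One has $D=O(\delta^{-1/2}\log m)$ (Chung et al., 1994), and $D=\Theta(\delta^{-1/2})$ on paths and rings with the usual weights.

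**Definition 2.2.** In a *$B$-bit protocol*, agent $i$ knows $f_i$ and $\mathcal Y_i$ completely. Local computation and shared randomness are unlimited, every message has at most $B$ bits, and a designated agent produces the output.

## 3 The Proposed Algorithm

This section presents the Penalized Accelerated Recursive-gradient Method (PARM). Agent $i$ uses only stochastic gradients of $f_i$ and the projection $\Pi_i$.

### 3.1 Method Overview

We replace the constraints by a distance penalty, as in Kundu et al. (2018) and Mishchenko and Richtárik (2018). To avoid a polynomial loss in $m$, we combine the distances in the $\ell_p$ norm with $p=2+\ln m$:
$$
h_\nu(y)=\frac\nu2\Big(\sum_i\|r_i\|^p\Big)^{2/p},\qquad r_i=y-\Pi_i(y).
$$
Its gradient vanishes on $\mathcal Y$. Elsewhere it is obtained from two sums over the network:
$$
\nabla h_\nu(y)=\nu\Big(\sum_i\|r_i\|^p\Big)^{2/p-1}\sum_i\|r_i\|^{p-2}r_i. \tag{2}
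$$

We use the inner product $\langle z,z'\rangle_\circ=L\langle x,x'\rangle+\mu\langle y,y'\rangle$, with norm $|\cdot|$. Define
$$
M(z)=\Big(\frac{\nabla_xf(z)}L,-\frac{\nabla_yf(z)}\mu\Big),\qquad A_c(z)=M(z)+2(x-c,0),\qquad H_\nu(z)=\Big(0,\frac{\nabla h_\nu(y)}\mu\Big).
$$
Define $M_i(z;\xi_i)$ from $F_i$ in the same way as $M$. In this norm, $M_i$ is $\kappa$-Lipschitz in mean square, and $A_c$ is $3\kappa$-Lipschitz and $1$-strongly monotone. The zero $z_\nu(c)$ of $A_c+H_\nu$ is the saddle point of $f(x,y)+L\|x-c\|^2-h_\nu(y)$.

PARM uses two estimators.

- $\mathrm{Full}_a(z)$ equals $M(z)$ in the offline case. In the online case it averages $\max\{1,\lceil\sigma^2/(\mu ma)\rceil\}$ samples per agent. Thus $\mathbb E|\mathrm{Full}_a(z)-M(z)|^2\le a$.
- For $\mathrm{Diff}_b(z,z')$, each agent draws a Poisson$(b/m)$ number of samples. The differences $M_i(z;\xi)-M_i(z';\xi)$ are summed over all samples and divided by $b$. This estimator has mean $M(z)-M(z')$, variance at most $\kappa^2|z-z'|^2/b$, and expected cost $2b$.

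The inner solver is accelerated mirror-prox (Chen, Lan and Ouyang, 2017). The penalty makes its loop long, but the batch size $b$ shrinks in proportion and may be far below one. This takes the random participation of DREAM one step further. The outer loop carries a recursive estimator (Fang et al., 2018; Z. Li et al., 2021) across proximal subproblems, as in Zhou (2026). We fix $\theta=10^{-3}$.

> **Algorithm 1.** $\mathrm{Solve}(z,g,c,\nu)$
>
> 1. Set $\beta=8p\nu/\mu$, $T=\lceil30(\kappa+\sqrt\beta)/\theta\rceil$, $b=60\kappa^2/(\theta^2T)$ and $s_0=\bar w_0=z$.
> 2. Let $\hat A(w)=g+\mathrm{Diff}_b(w,z)+2(w_x-c,0)$, with fresh samples at each call.
> 3. For $t=1,\dots,T$, with $\alpha_t=\frac2{t+1}$ and $\gamma_t=\frac{4t}{\theta T(T+1)}$:
>    - $v_t=H_\nu\big((1-\alpha_t)\bar w_{t-1}+\alpha_ts_{t-1}\big)$
>    - $w_t=s_{t-1}-\gamma_t(\hat A(s_{t-1})+v_t)$
>    - $s_t=s_{t-1}-\gamma_t(\hat A(w_t)+v_t)$
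>    - $\bar w_t=(1-\alpha_t)\bar w_{t-1}+\alpha_tw_t$
> 4. Return $\bar w_T$.

> **Algorithm 2.** PARM
>
> 1. Set $\iota=\epsilon^2/(10^4L)$, $\nu=\rho^2G^2/(2\iota)$ and $K=\lceil\Delta/\iota\rceil$. Let $N'$ be the SFO cost of $\mathrm{Full}_\iota$. Set $q=\min\{1,\kappa/\sqrt{N'}\}$, $b'=\kappa^2/(\theta q)$ and $g_0=\mathrm{Full}_\iota(z_0)$.
> 2. For $k=0,\dots,K-1$:
>    - $z_{k+1}=\mathrm{Solve}(z_k,g_k,x_k,\nu)$
>    - with probability $q$ set $g_{k+1}=\mathrm{Full}_\iota(z_{k+1})$; otherwise set $g_{k+1}=g_k+\mathrm{Diff}_{b'}(z_{k+1},z_k)$.
> 3. Draw $k^*$ uniformly from $\{0,\dots,K-1\}$. Set $c=x_{k^*}$ and $z=z_{k^*}$.
> 4. For $j=1,\dots,\lceil\log_2\kappa\rceil$, replace $z$ by $\mathrm{Solve}(z,\mathrm{Full}_{\iota/4^j}(z),c,4^j\nu)$.
> 5. Output the $x$-part $x_{\rm out}$ of $z$.

All sums and common coins travel along the tree, so the agents hold identical iterates.

### 3.2 The Lyapunov Function

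Let $P_\nu(x)=\max_y\{f(x,y)-h_\nu(y)\}$ and $V(c)=\min_x\{P_\nu(x)+L\|x-c\|^2\}$. We use
$$
\Phi_k=\Psi_k+\frac1{16}E_k+\frac8qU_k,
$$
whose terms are as follows.

- $\Psi_k=\mathbb EV(x_k)-P^*$ is the optimization error.
- $E_k=\mathbb E|z_k-z_\nu(x_k)|^2$ is the distance to the current saddle point.
- $U_k=(\mathbb E|g_k-M(z_k)|^2-\iota)_+$ is the excess error of the estimator.

### 3.3 Convergence Analysis

Let $\hat x(c)$ minimize $P(x)+L\|x-c\|^2$, and let $\hat z(c)=(\hat x(c),y^*(\hat x(c)))$. The first lemma controls the penalty.

**Lemma 3.1.** The function $h_\nu$ is convex and $8p\nu$-smooth, with gradient (2). For all $x$ and $c$,
$$
0\le P_\nu(x)-P(x)\le\frac{\rho^2G^2}{2\nu},\qquad |z_\nu(c)-\hat z(c)|^2\le\frac{\rho^2G^2}{2\nu}.
$$

The inner solver contracts by a constant factor at an SFO cost that does not depend on $\nu$.

**Lemma 3.2.** Let $u$ be the zero of $A_c+H_\nu+g-M(z)$. Algorithm 1 satisfies $\mathbb E|\bar w_T-u|^2\le\theta|z-u|^2$ and makes $O(\kappa^2)$ SFO calls in expectation.

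**Lemma 3.3.** If $\iota\le\Delta$, then $\Phi_0\le3\Delta$ and $\Phi_{k+1}\le\Phi_k-E_k/32+7\iota$.

These lemmas give the upper bound.

**Theorem 3.1.** Suppose Assumptions 2.1–2.4 hold and $\epsilon^2\le L\Delta$. Then $\mathbb E\|\nabla P(x_{\rm out})\|\le\epsilon$. PARM sends $O(1)$ vectors per message and uses
$$
O\left(D\Big(\kappa+\frac{\rho G\sqrt{\kappa\log m}}\epsilon\Big)\Big(\kappa+\frac{L\Delta}{\epsilon^2}\Big)\right)
$$
rounds. The expected number of SFO calls over all agents is
$$
\begin{cases}
O\Big((N+\kappa^2)\log2\kappa+(\sqrt N\kappa+\kappa^2)\dfrac{L\Delta}{\epsilon^2}\Big),&\text{offline},\\[2ex]
O\Big((m+\kappa^2)\log2\kappa+\dfrac{\kappa^3\sigma^2}{\epsilon^2}+\Big(\dfrac{\kappa^{3/2}\sigma}\epsilon+\sqrt m\kappa+\kappa^2\Big)\dfrac{L\Delta}{\epsilon^2}\Big),&\text{online}.
\end{cases}
$$
The same accuracy and round bound are achieved by a $B$-bit protocol with $B=C'd\log d$, where $C'$ depends only on $L,\mu,\Delta,\rho,G,\epsilon$ and $m$.

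## 4 The Lower Bound

### 4.1 Construction Overview

PARM takes about $L\Delta/\epsilon^2$ outer steps, each with about $\rho G\sqrt\kappa/\epsilon$ inner steps. We force this product by encoding a pointer-chasing problem with $K$ stages of $T$ pointers each. Symbols introduced in this section are independent of those in Section 3.

Two agents own alternate pointers of a large tree. The constraints play two roles.

1. **Transmission.** If $x$ contains the true path up to stage $k-1$, a chain of $T$ constraints makes the maximizer point along the true path up to stage $k$. This needs multipliers of size $T$, which uses the whole budget allowed by $\rho G$. The objective therefore activates only one stage at a time.
2. **Verification.** A public objective cannot recognize the true path. Instead, each agent's constraint lowers $P$ along every path consistent with that agent's pointers. A public quadratic term outweighs one such reduction, but not two.

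Each set contains the constraints of all paths that its owner cannot rule out. Since these paths are encoded by nearly orthogonal vectors, their number can be exponential in the dimension.

Inserting inner chains into an outer nonconvex chain is due to H. Li et al. (2021), and is used by Pan et al. (2026). Splitting a chain by parity, with a dead zone in each link, follows Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Our gate resembles the progress indicator of Arjevani et al. (2023). Joint verification by two players appears in work on discrete local search (Babichenko et al., 2019). A known objective with a hidden feasible set is used in arXiv:2612.32206 to prove an $\Omega(\epsilon^{-2})$ bound for deterministic projection queries.

### 4.2 The Hard Instance

Label the agents so that agents $1$ and $2$ are at distance $D$. Fix $\varrho\ge1$, $\Gamma>0$ and integers $K,T,Q\ge2$ with $T\le\Gamma\varrho/10^4$. Put $S=KT$. Let $C\ge10^4$ be the universal constant fixed in Appendix F, and set
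$$
c_0=\frac1{4C},\qquad \eta=\min\Big\{\frac1{80T},\frac{c_0^4}{16}\Big\}.
$$

**Pointers.** A table $\pi$ assigns a symbol in $\{1,\dots,Q\}$ to every string of length less than $S$ over this alphabet. Agent $i\in\{1,2\}$ owns the positions $e\equiv i\pmod2$, and knows $\pi$ on the strings of length $e-1$ for those $e$. A string $\tau$ is *$i$-consistent* if $\tau_e=\pi(\tau_{\le e-1})$ at each of its positions owned by $i$. The strings consistent for both agents are exactly the prefixes of one string $\tau^*$ of length $S$.

Fix, independently of $\pi$, unit vectors $v(\tau)\in\mathbb R^{d_0}$ for all strings of length at most $S$, with $|\langle v(\tau),v(\tau')\rangle|\le\eta$ for $\tau\ne\tau'$. Random sign vectors and Hoeffding's inequality give such a family with $d_0=O(\eta^{-2}S\log Q)$. Write $v_e=v(\tau^*_{\le e})$. The vector $v_0$ is public.

**Variables.** Let $x=(x^1,\dots,x^K)$ and $y=(u,\zeta)$, where
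$$
u=(u_{i,k})_{i\le2,\,k\le K},\qquad \zeta=(w,t,s),\qquad w=(w_{k,j})_{1\le k\le K,\,0\le j\le T}.
$$
Every block lies in $\mathbb R^{d_0}$, and $t,s$ are scalars. We also use the constant $x^0=4v_0$. The initial point is the origin.

**Constraints.** The verification sets are
$$
\mathcal U_{i,k}=\{u'\in\mathbb R^{d_0}:\|u'\|\le5,\ \langle u',v(\tau)\rangle\le c_0\text{ for all $i$-consistent $\tau$ of length }kT\}.
$$
Put $\lambda_0=\lambda_T=T^{-1/2}$ and $\lambda_j=1$ for $0<j<T$. For $e=(k-1)T+j$ with $1\le j\le T$, define
$$
a_e^\tau(w)=\lambda_{j-1}\langle w_{k,j-1},v(\tau_{\le e-1})\rangle-\lambda_j\langle w_{k,j},v(\tau_{\le e})\rangle.
$$
Taking the maximum over $i$-consistent strings of length $S$, let
$$
g_i(w)=\max_\tau\Big(\frac12\sum_{e\equiv i}\big(a_e^\tau(w)-\tfrac12T^{-3/2}\big)_+^2\Big)^{1/2},\qquad
\mathcal Z_i=\Big\{\zeta:\|\zeta\|\le40,\ g_i(w)\le\frac t\varrho+(-1)^is\Big\}.
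$$
For $i=1,2$, the set $\mathcal Y_i^\circ$ requires $\zeta\in\mathcal Z_i$ and $u_{i,k}\in\mathcal U_{i,k}$ for all $k$. It depends only on the pointers of agent $i$. All other agents are unconstrained.

**Objective.** Let $\mathcal H$ be the Huber function, equal to $\frac12\|r\|^2$ for $\|r\|\le100$ and to $100\|r\|-5000$ otherwise. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$
o_k=\psi(\|x^k\|-2),\qquad\chi_k=\psi(2o_{k-1}-1)\,\psi\Big(1-4\sum_{j\ge k}o_j\Big),\qquad
\varphi(x)=\Big(100\chi_k\frac{x^{k-1}}{\|x^{k-1}\|},\,-\chi_kx^k\Big)_{k=1}^K,
$$
where a pair is zero when $\chi_k=0$. With $w_{\rm end}=(w_{k,0},w_{k,T})_{k=1}^K$, set
$$
J(x,\zeta)=\mathcal H(\varphi(x)-w_{\rm end})+\tfrac12\|\zeta\|^2+\Gamma t,
$$
$$
f^\circ(x,y)=C\sum_{k=1}^K\Big[\tfrac72\|x^k\|^2+200(\|x^k\|-3)_+^2-\sum_{i=1}^2\big(\mathcal H(2x^k-u_{i,k})+\tfrac12\|u_{i,k}\|^2\big)\Big]-J(x,\zeta).
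$$
This function does not depend on $\pi$. Maximizing over $\mathcal Y^\circ=\mathcal Y_1^\circ\cap\mathcal Y_2^\circ$ gives
$$
P^\circ(x)=C\sum_{k=1}^KW_k(x^k)-\min_{\zeta\in\mathcal Z_1\cap\mathcal Z_2}J(x,\zeta), \tag{3}
$$
where $W_k$ is the maximum of the $k$-th bracket.

### 4.3 Complexity Analysis

We first record the parameters of the instance.

**Lemma 4.1.** There is a universal constant $\ell\ge1$ with the following properties.

1. The function $f^\circ$ is $\ell$-smooth and $1$-strongly concave in $y$.
2. Assumption 2.1 holds at the origin with gap $\ell K$.
3. The sets are closed, convex and linearly regular with constant $18\varrho$.
4. For all $x$ and all $y\in\mathcal Y^\circ$, we have $\|\nabla_uf^\circ\|\le\ell\sqrt K$ and $\|\nabla_\zeta f^\circ\|\le\Gamma+\ell$.
5. The $u$-factor of $\mathcal Y^\circ$ has diameter at most $\ell\sqrt K$, and the $\zeta$-factor has diameter at most $\ell$.

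Verification leaves each block only two possible states.

**Lemma 4.2.** If $\|\nabla W_k(x')\|\le10^{-4}$, then one of the following holds.

- *Off:* $\|x'\|\le1$ and $C\langle\nabla W_k(x'),v_{kT}\rangle\le1$.
- *On:* $3<\|x'\|<4$ and $\big\|x'/\|x'\|-v_{kT}\big\|\le10^{-2}$.

Transmission then forces the last block to be on.

**Lemma 4.3.** If $\|\nabla P^\circ(x)\|\le1$, then $x^K$ is on. Consequently, $\tau^*=\arg\max_\tau\langle\tilde x^K,v(\tau)\rangle$ whenever $\|\tilde x-x\|\le1/2$.

It remains to bound the time needed to learn $\tau^*$. The next lemma adapts the pointer-chasing argument of Nisan and Wigderson (1993) and Yehudayoff (2020). Its use on networks goes back to Nanongkai et al. (2011). We include a proof.

**Lemma 4.4.** Let $Q=(10SmB)^4$ and let $\pi$ be uniformly random. A $B$-bit protocol with at most $(S-2)D$ rounds outputs $\tau^*$ with probability at most $1/3$.

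Rescaling the instance yields our main result.

**Theorem 4.1.** There are universal constants $c,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\rho\ge18$, $\mu\Delta\le G^2$ and $\epsilon^2\le cL\Delta$. Put
$$
\Lambda=\frac{\rho G\sqrt\kappa\,L\Delta}{\epsilon^3}.
$$
For every connected graph and every integer $B\ge1$, there is an objective $f$ in dimension $O(\Lambda^4\log(\Lambda mB))$ with this property. For any $B$-bit protocol with at most $cD\Lambda$ rounds, there are sets $\mathcal Y_1,\dots,\mathcal Y_m$ such that Assumptions 2.1–2.4 hold with $F_i=f_i=f$, and the output is $\epsilon$-stationary with probability at most $1/3$.

By Markov's inequality, the same order of rounds is needed for $\mathbb E\|\nabla P\|\le\epsilon$. For $\epsilon\le\min\{\sqrt{\mu\Delta},\rho G/\sqrt\kappa\}$, Theorem 3.1 gives $O(D\Lambda\sqrt{\log m})$ rounds. Hence, for all small $\epsilon$, **the optimal number of rounds is $D\Lambda$ up to a factor $O(\sqrt{\log m})$**. This holds for any message length that is at least $C'd\log d$ and subexponential in $d$.

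**Remark 4.1.** If $\mu\Delta>G^2$, the theorem applies with $G^2/\mu$ in place of $\Delta$. This restriction reflects the public objective. The unconstrained maximum of $f(x,\cdot)$ exceeds $P(x)$ by at most $G^2/(2\mu)$, so the agents can reduce the primal gap to $G^2/\mu$ without communicating.

If $f$ is only concave in $y$, then $P$ is weakly convex but may be nonsmooth. We call $x$ *nearly $\epsilon$-stationary* if it lies within $\epsilon/L$ of a point where $P$ has a subgradient of norm at most $\epsilon$. Up to constants, this is the usual Moreau envelope criterion.

**Theorem 4.2.** Replace Assumption 2.3 by concavity in $y$. Suppose that $\mathcal Y$ has diameter at most $R$, and that $\|\nabla_yf\|\le G$ on $\mathbb R^{d_x}\times\mathcal Y$. Let $\rho\ge18$, $LR\le G$, $\Delta\le LR^2$ and $\epsilon^2\le cL\Delta$. Put
$$
\Lambda=\frac{\rho GL^2R\Delta}{\epsilon^4}.
$$
Then $O(D\Lambda\sqrt{\log m})$ rounds suffice to find a nearly $\epsilon$-stationary point with probability at least $1/2$. The lower bound of Theorem 4.1 holds for this criterion and this $\Lambda$.

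## 5 Conclusion and Future Work

Private constraints cost a factor of order $\rho G/\epsilon$ in communication, and nothing in the leading SFO term. In the online case both costs are then of order $\epsilon^{-3}$, so the network does not become negligible at high accuracy. It remains open whether the factor $\sqrt{\log m}$ is necessary. It would also be useful to know how much a curvature bound on the sets reduces the number of rounds.

# Supplementary Material

## A Some Useful Lemmas

**Lemma A.1** (after Gubin et al., 1967). If every $\mathcal Y_i$ contains the ball with center $\bar y$ and radius $r$, and $\mathcal Y_1$ has diameter at most $R$, then the sets are linearly regular with constant $1+2R/r$.

*Proof.* Let $a=\max_i\operatorname{dist}(y,\mathcal Y_i)>0$ and $y'=\Pi_1(y)$, so that $\|y'-\Pi_i(y')\|\le2a$. The point $y''=(ry'+2a\bar y)/(r+2a)$ is a convex combination of $\Pi_i(y')$ and $\bar y+\frac r{2a}(y'-\Pi_i(y'))$. Hence it lies in every $\mathcal Y_i$. Finally, $\|y-y''\|\le a+2aR/r$. ∎

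**Lemma A.2.** If $A$ is $1$-strongly monotone, $A(z)=0$ and $A(z')+e=0$, then $|z-z'|\le|e|$.

*Proof.* We have $|z-z'|^2\le\langle A(z)-A(z'),z-z'\rangle_\circ=\langle e,z-z'\rangle_\circ$. ∎

## B The Proof of Lemma 3.1

The function $h_\nu$ is convex, because it is a squared monotone norm of nonnegative convex functions.

Let $\mathcal N(r)=(\sum_i\|r_i\|^p)^{1/p}$. The function $\frac12\mathcal N^2$ is $C^1$. At $r\ne0$, its second derivative in the direction $(u,\dots,u)$ is at most
$$
(p-1)\mathcal N^{2-p}\sum_i\|r_i\|^{p-2}\|u\|^2\le(p-1)m^{2/p}\|u\|^2\le8p\|u\|^2,
$$
where the first step is Hölder's inequality. With $r_i=y-\Pi_i(y)$, we have $\operatorname{dist}(y+u,\mathcal Y_i)\le\|r_i+u\|$, with equality at $u=0$. Therefore
$$
h_\nu(y+u)\le h_\nu(y)+\langle g,u\rangle+4p\nu\|u\|^2,
$$
where $g$ is the vector in (2), or zero if $y\in\mathcal Y$. A convex function with this upper bound at every point is $8p\nu$-smooth and has gradient $g$.

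Optimality of $y^*(x)$ and Assumption 2.4 give, for every $y$,
$$
\langle\nabla_yf(x,y^*(x)),y-y^*(x)\rangle-h_\nu(y)\le G\operatorname{dist}(y,\mathcal Y)-\frac\nu{2\rho^2}\operatorname{dist}(y,\mathcal Y)^2\le\frac{\rho^2G^2}{2\nu}. \tag{4}
$$
By concavity this bounds $P_\nu-P$ from above. Also $P_\nu\ge P$, since $h_\nu$ vanishes on $\mathcal Y$.

Write $z=z_\nu(c)$ and $\hat z=\hat z(c)$. Then $A_c(z)=-H_\nu(z)$ and $A_c(\hat z)=(0,-\nabla_yf(\hat z)/\mu)$. Strong monotonicity, convexity of $h_\nu$ and $h_\nu(\hat y)=0$ give
$$
|z-\hat z|^2\le\langle\nabla_yf(\hat z)-\nabla h_\nu(y),y-\hat y\rangle\le\langle\nabla_yf(\hat z),y-\hat y\rangle-h_\nu(y).
$$
Now apply (4). ∎

## C The Proof of Lemma 3.2

Let $A=A_c+g-M(z)$. The estimator $\hat A(w)$ has mean $A(w)$ and variance at most $\kappa^2|w-z|^2/b$. Define
$$
\tilde h(w)=h_\nu(w_y)-h_\nu(u_y)-\langle H_\nu(u),w-u\rangle_\circ.
$$
This function is nonnegative, convex and $\beta$-smooth in $|\cdot|$, and $\tilde h(u)=0$. Its gradient at the point defining $v_t$ is $\tilde v_t=v_t-H_\nu(u)$. Smoothness and convexity at that point give
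$$
\tilde h(\bar w_t)\le(1-\alpha_t)\tilde h(\bar w_{t-1})+\alpha_t\langle\tilde v_t,w_t-u\rangle_\circ+\tfrac12\beta\alpha_t^2|w_t-s_{t-1}|^2.
$$
Put $\Sigma_t=\sum_{j\le t}\gamma_j=\gamma_t/\alpha_t$. Then $(1-\alpha_t)\Sigma_t=\Sigma_{t-1}$ and $\Sigma_T=2/\theta$. Since $\frac12\beta\gamma_t\alpha_t\le4\beta/(\theta T^2)\le0.01$, we obtain
$$
\Sigma_t\tilde h(\bar w_t)-\Sigma_{t-1}\tilde h(\bar w_{t-1})\le\gamma_t\langle\tilde v_t,w_t-u\rangle_\circ+0.01|w_t-s_{t-1}|^2. \tag{5}
$$

The update of $s_t$ gives the identity
$$
\gamma_t\langle\hat A(w_t)+v_t,w_t-u\rangle_\circ=\tfrac12\big(|s_{t-1}-u|^2-|s_t-u|^2+|w_t-s_t|^2-|w_t-s_{t-1}|^2\big). \tag{6}
$$
The samples in $\hat A(w_t)$ are fresh, and $A(u)=-H_\nu(u)$. So the expectation of the left side is at least
$$
\gamma_t\mathbb E\big[|w_t-u|^2+\langle\tilde v_t,w_t-u\rangle_\circ\big].
$$

Next, $w_t-s_t=\gamma_t(\hat A(w_t)-\hat A(s_{t-1}))$, and hence
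$$
\mathbb E|w_t-s_t|^2\le3\gamma_t^2\kappa^2\,\mathbb E\Big[9|w_t-s_{t-1}|^2+\frac{|w_t-z|^2+|s_{t-1}-z|^2}b\Big].
$$
The numerator of the fraction is at most $5|w_t-u|^2+5|z-u|^2+3|w_t-s_{t-1}|^2$. Our parameters satisfy $\gamma_t\kappa\le2/15$ and $\gamma_t\kappa^2/b\le\theta/15$. Therefore
$$
\tfrac12\mathbb E|w_t-s_t|^2\le0.25\,\mathbb E|w_t-s_{t-1}|^2+\tfrac12\theta\gamma_t\big(\mathbb E|w_t-u|^2+|z-u|^2\big). \tag{7}
$$

Combine (5)–(7) and sum over $t$. The terms $|w_t-s_{t-1}|^2$ have a negative coefficient, so
$$
\Big(1-\frac\theta2\Big)\sum_t\gamma_t\mathbb E|w_t-u|^2\le\Big(\frac12+\frac\theta2\Sigma_T\Big)|z-u|^2=\frac32|z-u|^2.
$$
Since $\bar w_T=\sum_t\gamma_tw_t/\Sigma_T$, Jensen's inequality proves the contraction. The expected SFO cost is at most $4Tb=O(\kappa^2)$. ∎

## D The Proof of Lemma 3.3

Write $z_k^*=z_\nu(x_k)$, and put $a_k=L\,\mathbb E\|x_k-x_k^*\|^2$ and $b_k=\mathbb E|z_{k+1}-z_k^*|^2$.

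By Lemma A.2, the point $u$ of Lemma 3.2 lies within $|g_k-M(z_k)|$ of $z_k^*$. Two applications of Young's inequality give
$$
b_k\le4\theta E_k+3(U_k+\iota).
$$
Testing the minimum that defines $V(x_{k+1})$ at $x_k^*$ gives
$$
\Psi_{k+1}\le\Psi_k-a_k+b_k.
$$
Lemma A.2 also gives $|z_{k+1}^*-z_k^*|\le2\sqrt L\|x_{k+1}-x_k\|$. Thus $|z_{k+1}-z_{k+1}^*|\le3|z_{k+1}-z_k^*|+2\sqrt L\|x_k-x_k^*\|$, and
$$
E_{k+1}\le18b_k+8a_k.
$$
The recursive update adds variance at most $\theta q|z_{k+1}-z_k|^2$, so
$$
U_{k+1}\le(1-q)U_k+2\theta q(b_k+E_k).
$$
Adding these inequalities with the weights in $\Phi_k$ yields
$$
\Phi_{k+1}-\Phi_k\le2.2\,b_k-0.046\,E_k-8U_k\le-E_k/32+7\iota.
$$

For the initial value, $U_0=0$ and $\Psi_0\le\Delta+\iota\le2\Delta$. Let $y'$ maximize $f(x_0,\cdot)-h_\nu$, and put $z'=(x_0,y')$. Strong concavity gives
$$
\tfrac12|z_0-z'|^2\le P_\nu(x_0)-f(z_0)\le2\Delta.
$$
Strong convexity in $x$ and strong concavity in $y$ of the saddle function give
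$$
V(x_0)+\tfrac L2\|x_0-x_0^*\|^2\le f(x_0,y_0^*)-h_\nu(y_0^*)\le P_\nu(x_0)-\tfrac\mu2\|y_0^*-y'\|^2.
$$
Since $V\ge P^*$, this implies $\frac12|z'-z_0^*|^2\le2\Delta$. Hence $E_0\le16\Delta$ and $\Phi_0\le3\Delta$. ∎

## E The Proof of Theorem 3.1

**Accuracy.** Since $\Phi_K\ge0$, Lemma 3.3 gives $\frac1K\sum_{k<K}E_k\le320\iota$. Together with Lemma 3.1,
$$
\big(\mathbb E|z_{k^*}-\hat z(c)|^2\big)^{1/2}\le19\sqrt\iota. \tag{8}
$$
Therefore $\mathbb E\|\nabla P(\hat x(c))\|=2L\,\mathbb E\|c-\hat x(c)\|\le0.38\epsilon$.

Let $e_j$ be the root mean square distance from $z$ to $\hat z(c)$ after $j$ iterations of Step 4. By Lemmas 3.1 and A.2, the target $u$ of iteration $j$ is within $2^{1-j}\sqrt\iota$ of $\hat z(c)$ in the same sense. Lemma 3.2 gives
$$
e_j\le\sqrt\theta\,e_{j-1}+(1+\sqrt\theta)2^{1-j}\sqrt\iota.
$$
By induction from (8), $e_j\le19\cdot2^{-j}\sqrt\iota$. Since $P$ is $2\kappa L$-smooth, we conclude that $\mathbb E\|\nabla P(x_{\rm out})\|\le0.76\epsilon$.

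**Cost.** In Step 2 we have $\sqrt\beta=O(\rho G\sqrt{\kappa\log m}/\epsilon)$. Each inner iteration needs $O(1)$ sums, so Step 2 takes $O(DK(\kappa+\sqrt\beta))$ rounds. Step 4 takes $O(D\sum_j(\kappa+2^j\sqrt\beta))=O(D\kappa(\kappa+\sqrt\beta))$ rounds.

One outer iteration costs $O(qN'+b'+\kappa^2)=O(\kappa\sqrt{N'}+\kappa^2)$ SFO calls in expectation. Here $N'=N$ offline and $N'=O(m+\kappa\sigma^2/\epsilon^2)$ online. Iteration $j$ of Step 4 costs $O(N+\kappa^2)$ offline and $O(m+\kappa^2+4^j\kappa\sigma^2/\epsilon^2)$ online. Summing gives the stated bounds.

**Finite messages.** Replace each estimator by its exact mean, as Definition 2.2 permits. The analysis above remains valid. In this paragraph, "bounded" means bounded in terms of $L,\mu,\Delta,\rho,G,\epsilon,m$.

The method makes a bounded number of affine updates, driven by the Lipschitz maps $M$ and $H_\nu$. We have $H_\nu(z_0)=0$. The vector $M(z_0)$ is bounded, because $\|y_0-y^*(x_0)\|^2\le2\Delta/\mu$ and $\|\nabla P(x_0)\|^2\le4\kappa L\Delta$. By induction over the updates, evaluation errors of size $\xi\le1$ keep every iterate within a bounded distance of $z_0$, and move it by a bounded multiple of $\xi$. So a precision independent of $d$ changes $\|\nabla P(x_{\rm out})\|$ by at most $0.24\epsilon$.

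It suffices to compute $\sum_i\nabla f_i$ and the two sums in (2) to a precision independent of $d$. Indeed, $\|\nabla h_\nu\|\le3\nu(\sum_i\|r_i\|^p)^{1/p}$, so this gradient can be replaced by zero when the scalar sum is small. On the remaining bounded range, (2) is Lipschitz in the two sums.

The agents round their summands to a grid of width $\Theta(d^{-1/2})$. As the totals are bounded, the additions can be done modulo an integer of size $O(\sqrt d)$. This uses $O(\log d)$ bits per coordinate. ∎

## F The Proof of Lemma 4.1

We first show that $\varphi$ and its first two derivatives are bounded by a universal constant $C_1$.

On the support of $\chi_k$ we have $o_{k-1}\ge1/2$ and $\sum_{j\ge k}o_j\le1/4$. These supports are pairwise disjoint, so near any point at most one pair in $\varphi$ is nonzero.

Each $o_j$ is a nonnegative function of one block with a universally bounded Hessian. Hence $\|\nabla o_j\|^2=O(o_j)$. On the support of $\chi_k$, the sum $\sum_{j\ge k}o_j$ therefore has a bounded gradient and a bounded block-diagonal Hessian. There we also have $\|x^{k-1}\|\ge2$ and $\|x^k\|\le3$. The chain rule gives the bound $C_1$. We fix
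$$
C=10^4(1+100C_1).
$$

**Item 1.** The function $\mathcal H$ is convex, and its gradient is $1$-Lipschitz with norm at most $100$. Together with the bounds on $\varphi$, this shows that $J$ is smooth with a universal constant. The remaining terms are separable over $k$ and smooth. Strong concavity comes from the squared norms of $u$ and $\zeta$.

**Item 3.** Links of equal parity involve disjoint blocks, and each $a_e^\tau$ is $\sqrt2$-Lipschitz. So $g_i$ is convex and $1$-Lipschitz, with $g_i(0)=0$. Both sets $\mathcal Z_i$ contain the ball with center $(0,20,0)$ and radius $10/\varrho$. By Lemma A.1 they are linearly regular with constant $17\varrho$. Each block $u_{i,k}$ is constrained by one agent only. The full sets are thus linearly regular with constant $(2+289\varrho^2)^{1/2}\le18\varrho$.

**Item 2.** On $\mathcal Z_1\cap\mathcal Z_2$ we have
$$
t\ge\tfrac\varrho2\big(g_1(w)+g_2(w)\big)\ge0. \tag{9}
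$$
The origin is feasible, so $0\le\min_\zeta J(x,\zeta)\le J(x,0)\le C_1^2/2$. Moreover $W_k(0)=0$, attained at $u=0$, and $W_k(x')\ge\frac72\|x'\|^2-400\|x'\|$. By (3), the gap is $O(K)$.

**Items 4 and 5.** On $\mathcal Y^\circ$ we have $\|\nabla_{u_{i,k}}f^\circ\|\le105C$ and $\|\nabla_\zeta f^\circ\|\le\Gamma+140$. The two diameters are at most $10\sqrt{2K}$ and $80$. ∎

## G The Proof of Lemma 4.2

Write $x$ for $x'$, $W$ for $W_k$ and $v$ for $v_{kT}$. The two Huber terms contribute at most $400$ to $\|\nabla W\|$. For $\|x\|\ge4$, the radial terms have a gradient of norm at least $428$. Hence $\|x\|<4$.

In this region, for $u\in\mathcal U_{i,k}$,
$$
\mathcal H(2x-u)+\tfrac12\|u\|^2=\|x\|^2+\|x-u\|^2.
$$
Let $p_i$ be the projection of $x$ onto $\mathcal U_{i,k}$. Then
$$
\nabla W(x)=(3+\xi)x-2(x-p_1)-2(x-p_2), \tag{10}
$$
where $\xi\ge0$, and $\xi=0$ if $\|x\|\le3$.

The halfspaces defining $\mathcal U_{i,k}$ contain the origin. So the projection onto their intersection has norm below $4$, and the ball constraint is inactive. Thus $x-p_i=\sum_\tau\alpha_{i,\tau}v(\tau)$, where $\alpha_{i,\tau}\ge0$ is supported on $i$-consistent strings with $\langle p_i,v(\tau)\rangle=c_0$. It follows that
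$$
c_0\sum_\tau\alpha_{i,\tau}=\langle x-p_i,p_i\rangle\le\|x\|^2/4\le4.
$$

Write $x-p_i=\alpha_iv+r_i$, where $r_i$ collects the strings other than $\tau^*_{\le kT}$. No string occurs in both $r_1$ and $r_2$. Since $\eta\le c_0^4/16$,
$$
|\langle r_1,r_2\rangle|\le c_0^2,\qquad|\langle r_i,v\rangle|\le c_0^3/4,\qquad\alpha_i|\langle r_i,v\rangle|\le c_0^2.
$$
As $\langle r_i,p_i\rangle\ge0$, we get $\langle r_i,x\rangle\ge\|r_i\|^2-c_0^2$.

Decompose $x=av+x^\perp$ with $x^\perp\perp v$, and put $r=r_1+r_2$. Then
$$
\|r\|^2\le\langle r,x\rangle+4c_0^2\le\|r\|\,\|x^\perp\|+6c_0^2.
$$
Hence $\|r\|\le\|x^\perp\|+3c_0$. The part of (10) orthogonal to $v$ therefore has norm at least $\|x^\perp\|-6c_0$. This gives $\|x^\perp\|\le10^{-3}$.

Along $v$, feasibility of $p_i$ gives $\langle x-p_i,v\rangle\ge a-c_0$. Also $\langle x-p_i,v\rangle=\alpha_i+\langle r_i,v\rangle\ge-c_0$. So
$$
\langle\nabla W(x),v\rangle\le(3+\xi)a-4a_++4c_0.
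$$
If $\|x\|\le3$ or $a\le0$, the right side is at most $-|a|+1/C$. Then $|a|\le10^{-3}$ and $x$ is off. Otherwise $\|x\|>3$ and $a>0$, and the bound on $x^\perp$ shows that $x$ is on. ∎

## H The Proof of Lemma 4.3

The last term of (3) has a gradient of norm at most $100C_1$. Hence $\|\nabla W_k(x^k)\|\le10^{-4}$ for every $k$, and each block is on or off. We regard the constant block $x^0$ as on.

Suppose $x^K$ is off, and let $k-1$ be the largest index of a block that is on. Near $x$, the gate $\chi_k$ equals one and all other gates vanish. Let $\zeta=(w,t,s)$ minimize $J(x,\cdot)$ over $\mathcal Z_1\cap\mathcal Z_2$.

**A feasible comparison point.** Define $\bar\zeta$ by
$$
\bar w_{k,j}=\frac{20}{\lambda_j\sqrt T}\,v_{(k-1)T+j},\qquad0\le j\le T,
$$
with all other coordinates zero. Then $\|\bar\zeta\|^2\le1200$. Links outside stage $k$ vanish at $\bar w$. For a link $e$ of stage $k$,
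$$
a_e^\tau(\bar w)=\frac{20}{\sqrt T}\big(\langle v_{e-1},v(\tau_{\le e-1})\rangle-\langle v_e,v(\tau_{\le e})\rangle\big).
$$
Let $\tau$ be consistent for the owner of $e$. If $\tau$ agrees with $\tau^*$ up to position $e-1$, it also agrees at $e$, and $a_e^\tau(\bar w)=0$. Otherwise both prefixes are false, and $a_e^\tau(\bar w)\le40\eta/\sqrt T\le\frac12T^{-3/2}$. Thus $g_1(\bar w)=g_2(\bar w)=0$ and $\bar\zeta$ is feasible.

Since $x^{k-1}$ is on and $x^k$ is off,
$$
J(x,\zeta)\le J(x,\bar\zeta)\le\tfrac12(81^2+21^2+1200)=4101.
$$

**Transmission.** By (9), all three terms of $J(x,\zeta)$ are nonnegative. The Huber term then gives $\|\varphi(x)-w_{\rm end}\|<91$, so
$$
\langle w_{k,0},v_{(k-1)T}\rangle\ge99-91=8.
$$
The term $\Gamma t$ and (9) give $g_1(w)+g_2(w)\le8202/(\Gamma\varrho)$.

The string $\tau^*$ occurs in the maximum defining each $g_i$. Summing its links in stage $k$ and applying the Cauchy–Schwarz inequality, we obtain
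$$
\langle w_{k,0},v_{(k-1)T}\rangle-\langle w_{k,T},v_{kT}\rangle=\sqrt T\sum_ea_e^{\tau^*}(w)\le\frac12+\sqrt2\,T\big(g_1(w)+g_2(w)\big)\le2.
$$
The last step uses $T\le\Gamma\varrho/10^4$. Hence $\langle w_{k,T},v_{kT}\rangle\ge6$.

The Huber term is in its quadratic region, so Proposition 2.1 gives
$$
\langle\nabla_{x^k}P^\circ(x),v_{kT}\rangle=C\langle\nabla W_k(x^k),v_{kT}\rangle-\langle x^k+w_{k,T},v_{kT}\rangle\le1+1-6=-4.
$$
This contradicts $\|\nabla P^\circ(x)\|\le1$. So $x^K$ is on.

Finally, let $\|\tilde x-x\|\le1/2$. Then $\langle\tilde x^K,v(\tau^*)\rangle>2$, while $\langle\tilde x^K,v(\tau)\rangle\le4(\eta+0.01)+\frac12<1$ for $\tau\ne\tau^*$. ∎

## I The Proof of Lemma 4.4

By averaging, we may fix the random coins. Let $\pi_i$ be the part of $\pi$ known to agent $i$. The inputs of all other agents are public.

**Reduction to two parties.** A message sent by agent $2$ in round $r$ cannot influence a message sent by agent $1$ before round $r+D$, and conversely. Group the rounds into blocks of length $D$. The messages of agent $i\in\{1,2\}$ in one block are then determined by $\pi_i$ and by the messages of these two agents in earlier blocks. We view each block as one simultaneous exchange.

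At least one of the two agents can compute the output from its input and these exchanges. Add a last exchange in which it announces the output. There are now $S-1$ exchanges.

Let $Z_j$ consist of the first $j$ exchanges and $\tau^*_{\le j}$. Each value of $Z_j$ is the conjunction of a condition on $\pi_1$ and a condition on $\pi_2$. So $\pi_1$ and $\pi_2$ are independent given $Z_j$. Since $D\le m$, the entropy of every $Z_j$, in nats, is at most
$$
\Sigma=4Sm^2B+2S\ln Q.
$$

**The next pointer stays nearly uniform.** Let $\delta_j$ be the expected total variation distance between the law of $\tau^*_{j+1}$ given $Z_j$ and the uniform law. Then $\delta_0=0$. We claim that
$$
\delta_{j+1}\le\delta_j+\sqrt{\Sigma/(2Q)}.
$$

Assume by symmetry that agent $1$ owns position $j+1$. Let $I=\tau^*_{j+1}$, and let $M_1,M_2$ be the two parts of exchange $j+1$. Thus $Z_{j+1}=(Z_j,M_1,M_2,I)$. For each symbol $a$, let $t_a\in[0,1]$ be the distance from uniform of the law of $\pi(\tau^*_{\le j}a)$ given $(Z_j,M_2)$.

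Given $Z_j$, the pair $(M_1,I)$ is independent of $(\pi_2,M_2)$. Therefore
$$
\delta_{j+1}=\mathbb E\,t_I\le\delta_j+\mathbb E\,\frac1Q\sum_at_a.
$$
The entries of $\pi$ are independent and uniform. So the relative entropies of their conditional laws from the uniform law sum to at most that of the joint conditional law. The expectation of the latter is the mutual information between $\pi$ and $(Z_j,M_2)$, which is at most $\Sigma$. Pinsker's inequality gives $\mathbb E\sum_at_a^2\le\Sigma/2$. The Cauchy–Schwarz inequality proves the claim.

The output is a function of $Z_{S-1}$. Its last symbol is therefore correct with probability at most
$$
\frac1Q+S\sqrt{\frac\Sigma{2Q}}\le\frac13.\qquad∎
$$

## J The Proofs of Theorems 4.1 and 4.2

**Scaling.** For $1\le\omega'\le\omega$, put $r=2\ell\epsilon/L$ and
$$
f(x,u,\zeta)=\frac{Lr^2}\ell f^\circ\Big(\frac xr,\frac u{r\omega'},\frac\zeta{r\omega}\Big).
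$$
Scale the sets in the same way. Choose
$$
\varrho=\frac\rho{18},\qquad\Gamma=\frac{\omega G}{8\epsilon},\qquad K=\Big\lfloor\frac{L\Delta}{16\ell^4\epsilon^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{\Gamma\varrho}{10^4}\Big\rfloor,\qquad Q=(10SmB)^4.
$$

By Lemma 4.1, $f$ is $L$-smooth and $L/(\ell\omega^2)$-strongly concave in $y$. Its gap is at most $4\ell^2\epsilon^2K/L\le\Delta$. Each factor of the sets is scaled uniformly, so the proof of Item 3 gives the regularity constant $\rho$. If $\Gamma\ge\ell$, then on $\mathcal Y$,
$$
\|\nabla_yf\|\le2\epsilon\Big(\frac{\ell\sqrt K}{\omega'}+\frac{2\Gamma}\omega\Big)\le\frac{\sqrt{L\Delta}}{2\ell\omega'}+\frac G2. \tag{11}
$$

We have $\nabla P(x)=2\epsilon\nabla P^\circ(x/r)$ and $\epsilon/L\le r/2$. By Lemma 4.3, every nearly $\epsilon$-stationary point determines $\tau^*$ through a public rule. This includes every $\epsilon$-stationary point. By Lemma 4.4, any protocol with at most $(KT-2)D$ rounds succeeds with probability at most $1/3$ for some $\pi$. The dimension is $O(Sd_0)=O(S^4\log(SmB))$.

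**Theorem 4.1.** Take $\kappa_0=\ell$ and $\omega=\omega'=\sqrt{\kappa/\ell}$. Then $f$ is $\mu$-strongly concave, and the right side of (11) is at most $G$ because $\mu\Delta\le G^2$. The same condition gives $\Gamma\ge\sqrt{L\Delta}/(8\sqrt\ell\epsilon)$. For small enough $c$ we thus have $\Gamma\ge\ell$ and $K,T\ge2$. Finally, $KT=\Theta(\Lambda)$. ∎

**Theorem 4.2, lower bound.** Take $\omega'=1$ and $\omega=LR/(4\ell^2\epsilon)$. The hypotheses give $\sqrt{L\Delta}\le LR\le G$. For small enough $c$ we thus have $\omega\ge1$, $\Gamma\ge\ell$ and $K,T\ge2$, and the right side of (11) is at most $G$. The diameter of $\mathcal Y$ is at most
$$
r\ell(\sqrt K+\omega)\le\tfrac12\sqrt{\Delta/L}+\tfrac12R\le R.
$$
Again $KT=\Theta(\Lambda)$.

**Theorem 4.2, upper bound.** Put $L'=2L$, $\iota=\epsilon^2/(10^4L')$ and $\mu=\iota/R^2$. Subtract $\frac\mu2\|y-y_0\|^2$ from each $F_i$. Since $\mu\le L$ and $\mu R\le G$, Assumptions 2.1–2.4 hold with parameters $L',\mu,2\Delta,\rho,2G$.

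The new primal function $P'$ satisfies $0\le P-P'\le\iota/2$. Run Steps 1–3 of Algorithm 2 on the new problem and return $c=x_{k^*}$. Let $\hat x$ and $\hat x'$ minimize $P+L'\|\cdot-c\|^2$ and $P'+L'\|\cdot-c\|^2$, respectively. Both functions are $L'$-strongly convex, so $L'\|\hat x-\hat x'\|^2\le\iota$. By (8),
$$
\mathbb E\big[2L'\|c-\hat x\|\big]\le40\sqrt{L'\iota}=0.4\epsilon.
$$
The vector $2L'(c-\hat x)$ is a subgradient of $P$ at $\hat x$. By Markov's inequality, with probability at least $0.6$ its norm is at most $\epsilon$, and then $\|c-\hat x\|\le\epsilon/(4L)$. This leaves room for the rounding of Appendix E.

The condition number is $\kappa=\Theta(L^2R^2/\epsilon^2)$. Since $LR\le G$, we have $\kappa=O(\rho G\sqrt\kappa/\epsilon)$. The number of rounds is therefore
$$
O\Big(D\,\frac{L\Delta}{\epsilon^2}\cdot\frac{\rho G\sqrt{\kappa\log m}}\epsilon\Big)=O\big(D\Lambda\sqrt{\log m}\big).\qquad∎
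$$
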